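# Certifying k: A Min-Max Theorem for Approximation by Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the vertices of a Latent $k$-Polytope (LkP) are well separated, their number equals the Interpolative Convex Rank (ICR) of a smoothed data matrix (Bhattacharyya, Kannan & Kumar, 2021). The lower bound behind this fact cuts off $k$ disjoint regions with hyperplanes. This paper shows that the hyperplane method is complete, up to a polylogarithmic change in accuracy, for every convex set. If a compact convex set in Euclidean space does not have $k+1$ pairwise disjoint caps of depth $\varepsilon$, then it is within Hausdorff distance $O(\varepsilon\log^2 2k)$ of a polytope with at most $k$ vertices. Nothing is lost in the count, and the error depends on neither the dimension nor the diameter. A factor of order $\log k$ is necessary: below it, $\exp(k^{1/4})$ vertices can be required. Consequences include a nearly tight relation between disjoint caps and ICR, a Hyers–Ulam theorem for maxima of $k$ affine functions, and a certified vertex count for LkP with no separation assumption.

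## 1. Introduction

Many latent variable models, among them topic models and mixed membership models, describe data as perturbed points of an unknown polytope. The number of components of the model is the number of vertices of the polytope. Noise leaves the polytope known only up to some Hausdorff distance. So the question that data can answer is how many vertices are needed at that accuracy.

An upper bound on this number is proved by exhibiting points. A lower bound has to exclude every smaller set of points. Bhattacharyya, Kannan & Kumar (2021) do this under the assumption that each latent vertex is far from the convex hull of the others. They cut off pairwise disjoint regions with hyperplanes and show that any good approximation has a vertex in each region. Such a proof is short and can be checked one pair of hyperplanes at a time.

This paper asks whether such a proof always exists. Without separation there is no evident reason why it should. A convex set might need many vertices because of a complicated pattern of overlaps among its caps, although few of the caps are disjoint. For general families of convex sets, packing gives no control of piercing: $n$ lines in general position in the plane intersect pairwise, yet $n/2$ points are needed to meet them all. We show that the caps of a convex set behave much better.

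**Contributions:** Let $k$ be the largest number of pairwise disjoint caps of depth $\varepsilon$.

- There are $k$ points of the set whose hull approximates it within $O(\varepsilon\log^2 2k)$, while fewer than $k$ of its points cannot achieve error $\varepsilon$ (Theorem 1). This min-max theorem is the main result.
- If the points must be columns of a given matrix, as in ICR, then $O(k^2\log 2k)$ columns achieve error $O(\varepsilon\log 2k)$ (Theorem 2).
- A factor $\Omega(\log k)$ in the error is needed for any bound on the number of vertices that is polynomial in $k$. The exponent 2 for ICR is also optimal (Theorem 3).
- The proof extends the Hyers–Ulam stability of affine functions to maxima of $k$ affine functions (Corollary 10).
- Equally many points and hyperplanes can be found in polynomial time, with $\log^2 2n$ in place of $\log^2 2k$ for $n$ columns (Theorem 11). For LkP this gives a vertex count together with a proof that so many vertices are present, without any separation assumption (Theorem 12).

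## 2. Preliminaries and Problem Definition

**Notation:** We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathsf{CH}$ for the convex hull and $\mathsf{dist}$ for the Hausdorff distance. A matrix is identified with its set of columns, and $A_{\cdot,S}$ is the average of the columns of $\mathbf A$ indexed by $S$. All constants in $O(\cdot)$ are absolute.

For a nonempty compact convex set $K\subseteq\Re^d$ and vectors $u,v$, put

$$h(u)=\max_{x\in K}u\cdot x,\qquad f_u(x)=h(u)-u\cdot x,\qquad J(u,v)=h(u)+h(v)-h(u+v).$$

We call $f_u(x)$ the *depth* of $x$ in direction $u$, and $J(u,v)$ the *conflict* between $u$ and $v$. A subscript names the set when necessary.

The function $f_u$ is affine and has minimum $0$ on $K$. If $a_i\ge0$ and $w=\sum_i a_iu_i$, then $\sum_i a_if_{u_i}$ and $f_w$ differ by a constant. Hence

$$\sum_i a_if_{u_i}=f_w+\min_K\sum_i a_if_{u_i}. \tag{1}$$

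In particular, for $a,b\geq 0$,

$$f_{u+v}=f_u+f_v-J(u,v),\qquad J(u,v)=\min_K(f_u+f_v),\qquad J(au,bv)\le\max(a,b)\,J(u,v). \tag{2}$$

The Hausdorff distance between compact convex sets is the largest difference of their support functions on unit vectors. So for finite nonempty $W\subseteq K$,

$$\mathsf{dist}(K,\mathsf{CH}(W))=\max_{|u|=1}\ \min_{w\in W}f_u(w). \tag{3}$$

For the same reason, if $|u|,|v|\le1$ then

$$|J_K(u,v)-J_{K'}(u,v)|\le4\,\mathsf{dist}(K,K'). \tag{4}$$

We use two classical facts. Consider a set family of VC-dimension at most $D$, a finitely supported distribution $\pi$, and $\alpha\in(0,1/2]$.

- There is a multiset of $O(D\alpha^{-2}\log(D/\alpha))$ points of the support in which the frequency of every set is within $\alpha$ of its probability (Vapnik & Chervonenkis, 1971).
- There are $O(D\alpha^{-1}\log(D/\alpha))$ points of the support that meet every set of probability at least $\alpha$ (Haussler & Welzl, 1987).

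Halfspaces in $\Re^d$ have VC-dimension $d+1$.

### 2.1. Review of LkP and Problem statement

**Definition 1.** *A $d\times n$ matrix $\mathbf A$ is generated from an* LkP *with vertex matrix $\mathbf M\in\Re^{d\times k}$ and perturbation $\sigma$ if $\|\mathbf A-\mathbf P\|\le\sigma\sqrt n$ for some $\mathbf P$ whose columns lie in $\mathsf{CH}(\mathbf M)$. When $\delta n$ is a positive integer, the subset smoothed matrix $\widetilde{\mathbf A}$ has the columns $A_{\cdot,S}$ with $|S|=\delta n$.*

**Definition 2.** *The convex rank $\mathtt{CR}(\varepsilon,K)$ is the least size of a set $W\subseteq K$ with $\mathsf{dist}(K,\mathsf{CH}(W))\le\varepsilon$. For a matrix $\mathbf C$, the number $\mathtt{ICR}(\varepsilon,\mathbf C)$ is defined in the same way with $K=\mathsf{CH}(\mathbf C)$, but $W$ must consist of columns of $\mathbf C$.*

The model and subset smoothing are due to Bhattacharyya & Kannan (2020), and ICR to Bhattacharyya, Kannan & Kumar (2021). Our problem is to characterize both ranks by hyperplanes, for arbitrary $K$ and $\mathbf C$, and in particular for $\mathbf C=\widetilde{\mathbf A}$.

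### 2.2. Related Literature: packing and piercing caps

Theorem 5 of Bhattacharyya, Kannan & Kumar (2021) is the hyperplane lower bound whose converse we study. Their later work (2023) recovers vertices that are separated by a fixed fraction of the diameter.

Treating polytope approximation as a hitting set problem goes back to Clarkson (1993). Blum, Har-Peled & Raichel (2016) give dimension-free bicriteria algorithms. For points in the unit ball with optimum $k$ at error $\varepsilon$, they find $O(k/\varepsilon^{2/3})$ points with error $O(\varepsilon^{1/3})$. These results compare a hitting set with an optimal or fractional hitting set, and they do not produce disjoint caps.

Economic cap coverings (Bárány & Larman, 1988; Arya, da Fonseca & Mount, 2017) relate caps to disjoint Macbeath regions, with constants that depend on the dimension. The $(p,q)$-theorem of Alon & Kleitman (1992) requires intersections of $d+1$ sets at a time. Its dimension-free version (Adiprasito et al., 2018) has error proportional to the radius of an enclosing ball. We know of no earlier result that bounds the number of vertices by the number of disjoint caps, with error independent of both dimension and diameter.

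Approximation by a single affine function is the subject of the stability theorem of Hyers & Ulam (1952). There the loss is logarithmic in the dimension, as the entropy function shows (see Dilworth, Howard & Roberts, 1999). Our first lower bound is a combinatorial relative of that example.

Several tools below are borrowed. The harmonic sum in Lemma 5 resembles the analysis of reverse greedy for $k$-median (Chrobak, Kenyon & Young, 2006). Lemma 7 uses the exponential potential familiar from multiplicative weights. Lemma 8 uses a form of dependent random choice (see Fox & Sudakov, 2011), and the directions it produces play the role of the center capturing vertices of Panigrahy & Vishwanathan (1998). Lemma 9 is a variant of the John ellipsoid argument.

## 3. Finding the number of vertices from hyperplanes: A min-max approach

### 3.1. The cap number of a convex set

**Definition 3.** *For a unit vector $u$, the cap of $K$ of depth $\varepsilon$ in direction $u$ is $\{x\in K:f_u(x)\le\varepsilon\}$. The cap number $\mathtt{cap}(\varepsilon,K)$ is the largest number of pairwise disjoint caps of depth $\varepsilon$. For a matrix, $\mathtt{cap}$ and $\mathtt{CR}$ refer to its convex hull.*

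Conflict measures disjointness up to a factor of two. By (2), for unit vectors $u,v$,

$$J(u,v)>2\varepsilon\ \Longrightarrow\ \text{their caps of depth }\varepsilon\text{ are disjoint}\ \Longrightarrow\ J(u,v)>\varepsilon. \tag{5}$$

Scaling nonzero vectors of the unit ball up to unit length cannot decrease their conflict. So the first implication applies to such vectors as well.

By (3), a set $W$ achieves error $\varepsilon$ exactly when it meets every cap of depth $\varepsilon$. This gives the hyperplane lower bound

$$\mathtt{cap}(\varepsilon,\cdot)\le\mathtt{CR}(\varepsilon,\cdot)\le\mathtt{ICR}(\varepsilon,\cdot). \tag{6}$$

### 3.2. Recovering the number of vertices from the cap number

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $K\subseteq\Re^d$ be nonempty, compact and convex, let $\varepsilon>0$, and let $k=\mathtt{cap}(\varepsilon,K)$. Then*

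$$\mathtt{CR}\big(c\,\varepsilon\ln^2(2k),\,K\big)\ \le\ k\ \le\ \mathtt{CR}(\varepsilon,K).$$

**Theorem 2.** *There is an absolute constant $c$ such that, for every matrix $\mathbf C$, every $\varepsilon>0$ and $k=\mathtt{cap}(\varepsilon,\mathbf C)$,*

$$k\le\mathtt{ICR}(\varepsilon,\mathbf C)\qquad\text{and}\qquad\mathtt{ICR}\big(c\,\varepsilon\ln(2k),\,\mathbf C\big)\le c\,k^2\ln(2k).$$

**Theorem 3.**

*(a) For infinitely many $k$ there is a matrix $\mathbf C$ with $\mathtt{cap}(1,\mathbf C)\le k$ and $\mathtt{CR}(\tfrac1{60}\ln k,\mathbf C)\ge\exp(k^{1/4})$.*

*(b) For every $k$ and every $D\ge1$ there is a matrix $\mathbf C$ with $\mathtt{cap}(1,\mathbf C)\le2k$ and $\mathtt{ICR}(D,\mathbf C)\ge k^2/(4D)$.*

Theorems 1 and 2 are proved in Section 3.3, and Theorem 3 in Section 3.4.

**Remarks:** For balls in a metric space, one takes a maximal disjoint family and uses its centers. This fails for caps. In a large simplex, the cap along a facet meets the caps at all vertices of that facet, and no single point lies near all of them. We must therefore choose special directions $u$, for which *one* point has small depth in *every* direction that has small conflict with $u$. The main step is to show that every direction can be refined to such a direction.

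The proof has three stages. First, repeated merging of directions with small conflict yields a distribution that gives every sufficiently deep cap probability $\Omega(1/k)$. Second, we tilt a given direction until a Gibbs distribution on its cap can no longer be made to shrink. A random point from that distribution is then good for any one neighboring direction with probability $7/8$. Third, we need a point that is good for all neighbors at once. The mean of the distribution will not do, because depths on the exceptional event are unbounded. We get around this by tilting at two scales and playing the two distributions against each other.

### 3.3. Upper Bound Proof

We first work without a norm. Let $X\subseteq\Re^d$ be finite and $K=\mathsf{CH}(X)$. Let $U\subseteq\Re^d$ be any convex set of vectors that contains $0$. The hypothesis is

$$\text{among any }k+1\text{ vectors of }U\text{, some two have conflict at most }\varepsilon. \tag{7}$$

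Repetitions are allowed here, since $J(u,u)=0$.

**Theorem 4.** *Under (7), there is a set $W\subseteq K$ with $|W|\le k$ such that, for all $u\in U$,*

$$\min_{w\in W}f_u(w)=O\big(\varepsilon\ln(2k)\ln(2kd)\big).$$

We begin with a version that holds on average.

**Lemma 5.** *Assume (7). For any $u_1,\dots,u_N\in U$ there is a set $W\subseteq X$ with $|W|\le k$ and*

$$\frac1N\sum_{i=1}^N\min_{w\in W}f_{u_i}(w)\le\varepsilon(1+\ln N).$$

*Proof.* For nonempty $S\subseteq[N]$, let $u_S\in U$ be the average of the $u_i$ with $i\in S$, and let $\mathrm{cost}(S)=\min_K\sum_{i\in S}f_{u_i}$. By (1) and (2), disjoint sets $S,S'$ satisfy

$$\mathrm{cost}(S\cup S')-\mathrm{cost}(S)-\mathrm{cost}(S')=J(|S|u_S,|S'|u_{S'})\le\max(|S|,|S'|)\,J(u_S,u_{S'}).$$

Start with the partition into singletons, whose total cost is $0$. While there are $t>k$ parts, consider the $k+1$ smallest. Each has size at most $N/(t-k)$, because the $t-k$ largest parts are at least as big. By (7), two of their averages have conflict at most $\varepsilon$. Merge these two parts. The total cost grows by at most $\varepsilon N/(t-k)$.

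At the end there are at most $k$ parts, of total cost at most $\varepsilon N(1+\ln N)$. The cost of each part is the minimum of an affine function, so it is attained at a point of $X$. Let $W$ consist of these points. ☐

Call a probability distribution $\nu$ on $X$ an *$(m,R)$-cover*, where $m\ge2$ and $R\ge0$, if

$$\nu\{x:f_u(x)\le R\}\ge1/m\qquad\text{for all }u\in U.$$

**Lemma 6.** *Under (7) there is a $(4k,R)$-cover with $R=O(\varepsilon\ln(2kd))$.*

*Proof.* Fix any $R$ and consider the sets $U_x=\{u\in U:h(u)-u\cdot x\le R\}$ for $x\in X$. They are preimages of halfspaces under the map $u\mapsto(u,h(u))$, so their VC-dimension is at most $d+2$. Let $N_0$ be the Vapnik–Chervonenkis sample bound for this dimension and $\alpha=1/(4k)$. It is polynomial in $k$ and $d$ and does not depend on $R$. Now set $R=2\varepsilon(1+\ln N_0)$.

The subsets $\{x\in X:f_u(x)\le R\}$ form a finite family. By the minimax theorem, it is enough to show that every finitely supported distribution $\pi$ on $U$ has $\pi(U_x)\ge1/(4k)$ for some $x\in X$.

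Choose $u_1,\dots,u_N$, with $N\le N_0$, whose frequencies approximate $\pi$ within $1/(4k)$ on every $U_x$. Apply Lemma 5. By Markov's inequality, at least half of the $u_i$ lie in $\bigcup_{w\in W}U_w$. So some $U_w$ contains a fraction at least $1/(2k)$ of them, and $\pi(U_w)\ge1/(4k)$. ☐

The next two lemmas use only a cover. Given an $(m,R)$-cover and $s>0$, define

$$B(s)=2^{14}s\ln m+2^8R.$$

**Lemma 7.** *Suppose there is an $(m,R)$-cover $\nu$. Let $s>0$ and $B=B(s)$. For every $z\in U$ there are a vector $u\in U$ and a distribution $\mu$ on $X$ such that*

*(a) $f_z\le2f_u+B$ on $K$;*

*(b) $\mu\{x:f_v(x)>B\}\le1/8$ for every $v\in U$ with $J(u,v)\le s$.*

*Proof.* Put

$$\theta=128s,\qquad\Lambda=\ln m+2R/\theta,\qquad\eta=\frac1{128\Lambda}.$$

Then $B=128\theta\Lambda$ and $\eta=\theta/B<1$. For any vector $u$, define

$$Z(u)=\sum_{x\in X}\nu(x)e^{-f_u(x)/\theta},\qquad\mu_u(x)=\frac{\nu(x)e^{-f_u(x)/\theta}}{Z(u)}.$$

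If $u\in2U$, then $f_u=2f_{u/2}$, so the cover property gives

$$e^{-\Lambda}\le Z(u)\le1. \tag{8}$$

Call $v\in U$ *useful at $u$* if

$$J(u,v)\le2s\qquad\text{and}\qquad\mathbb E_{\mu_u}\min(1,f_v/B)\ge1/16.$$

For such $v$, (2) gives $J(u,\eta v)\le2s$. Using $e^{-a}\le1-\frac12\min(1,a)$ for $a\ge0$, we obtain

$$\frac{Z(u+\eta v)}{Z(u)}=e^{J(u,\eta v)/\theta}\ \mathbb E_{\mu_u}e^{-f_v/B}\le e^{1/64}\Big(1-\frac1{32}\Big)\le e^{-1/64}.$$

Start at $u=z/2$. As long as some $v$ is useful at $u$, replace $u$ by $u+\eta v$. After $t$ steps, $u\in(\frac12+t\eta)U$ and $Z(u)\le e^{-t/64}$. Reaching $t=\lfloor64\Lambda\rfloor+1$ would give $u\in(1+\eta)U\subseteq2U$ and contradict (8). So the process stops after at most $64\Lambda$ steps, at a vector $u\in U$. Take $\mu=\mu_u$.

A vector violating (b) would be useful, so (b) holds. By (2), each step lowers $f_u$ by at most $2s$ at every point of $K$. Hence $f_u\ge f_z/2-\theta\Lambda$, which implies (a). ☐

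We now replace the distribution by a single point.

**Lemma 8.** *Suppose there is an $(m,R)$-cover, and let $\varepsilon>0$. Put*

$$B_1=B(\varepsilon),\qquad B_2=B(4B_1),\qquad L=2(B_1+B_2)=O\big((\varepsilon\ln m+R)\ln m\big).$$

*For every $z\in U$ there are $u\in U$ and $x^\star\in K$ such that*

*(a) $f_z\le4f_u+L$ on $K$;*

*(b) $f_v(x^\star)\le L$ for every $v\in U$ with $J(u,v)\le\varepsilon$.*

*Proof.* Apply Lemma 7 to $z$ with $s=4B_1$, obtaining $u^\circ$ and $\mu^\circ$. Apply it again to $u^\circ$ with $s=\varepsilon$, obtaining $u$ and $\mu$. Then

$$f_z\le2f_{u^\circ}+B_2,\qquad f_{u^\circ}\le2f_u+B_1, \tag{9}$$

and (a) follows.

By compactness of $K$, it suffices to prove (b) for finitely many vectors $v_1,\dots,v_N\in U$ with $J(u,v_i)\le\varepsilon$. By the minimax theorem, it then suffices to show that every convex combination $g=\sum_ip_if_{v_i}$ is at most $L$ at some point of $K$. Fix such a $g$.

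For $y\in X$, keep only the terms that are small at $y$:

$$I_y=\{i:f_{v_i}(y)\le B_1\},\qquad g_y=\sum_{i\in I_y}p_if_{v_i},\qquad w_y=\sum_{i\in I_y}p_iv_i.$$

Since $U$ is convex and contains $0$, we have $w_y\in U$. Also $g_y\geq 0$ on $K$ and $g_y(y)\le B_1$. So (1) gives

$$f_{w_y}(y)\le B_1\qquad\text{and}\qquad g_y\le f_{w_y}+B_1. \tag{10}$$

Draw $y$ from $\mu$ and, independently, $x$ from $\mu^\circ$. Consider three bad events.

1. $f_u(y)>B_1$. This has probability at most $1/8$, by Lemma 7(b) for $\mu$ with $v=u$.

2. $f_u(y)\le B_1$ and $f_{w_y}(x)>B_2$. Condition on a point $y$ with $f_u(y)\le B_1$. By (9) and (10),
$$J(u^\circ,w_y)\le f_{u^\circ}(y)+f_{w_y}(y)\le4B_1.$$
So Lemma 7(b) for $\mu^\circ$ bounds the probability by $1/8$.

3. $g(x)-g_y(x)>g(x)/2$. Condition on $x$. Each index is missing from $I_y$ with probability at most $1/8$. So the non-negative variable $g(x)-g_y(x)$ has mean at most $g(x)/8$. By Markov's inequality the probability is at most $1/4$. If $g(x)=0$, the event is empty.

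These probabilities sum to at most $1/2$, so some pair $(x,y)$ avoids all three events. For this pair,

$$g(x)\le2g_y(x)\le2\big(f_{w_y}(x)+B_1\big)\le L.\qquad ☐$$

*Proof of Theorem 4.* Use the cover from Lemma 6, so that $L=O(\varepsilon\ln(2k)\ln(2kd))$. We construct pairs $(u_1,x_1),(u_2,x_2),\dots$ in turn. Suppose some $z\in U$ has $f_z(x_i)>5L$ for all pairs constructed so far. This holds vacuously at the start. Apply Lemma 8 to $z$ and append the resulting pair $(u,x^\star)$.

The new vector has conflict greater than $\varepsilon$ with every earlier $u_i$. Otherwise Lemma 8(b) for the pair $(u_i,x_i)$ would give $f_u(x_i)\le L$, and Lemma 8(a) would then give $f_z(x_i)\le5L$.

By (7), the construction stops with at most $k$ pairs. At that point $\min_if_z(x_i)\le5L$ for every $z\in U$. ☐

It remains to remove the dimension. This is the only step that uses the Euclidean norm.

**Lemma 9.** *Suppose (7) holds with $U$ the Euclidean unit ball. Then there is a linear subspace $V$ of dimension at most $8k$ such that every point of $K$ is within $6\varepsilon$ of $V$.*

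*Proof.* Write $\bar x=x/(4\varepsilon)$. Over weights $\lambda_x\ge0$, $x\in X$, maximize

$$\ln\det\mathbf G-\sum_x\lambda_x,\qquad\text{where }\ \mathbf G=\mathbf I+\sum_x\lambda_x\bar x\bar x^T.$$

The objective tends to $-\infty$ as $\sum_x\lambda_x\to\infty$, so a maximizer exists. Put $a_x=\mathbf G^{-1/2}\bar x$. The derivative in $\lambda_x$ is $|a_x|^2-1$. Hence $|a_x|\le1$ for all $x\in X$, with equality on the support of $\lambda$. Moreover,

$$\sum_x\lambda_xa_xa_x^T=\mathbf I-\mathbf G^{-1}\preceq\mathbf I. \tag{11}$$

Let $Y$ be a maximal subset of the support in which distinct points satisfy $a_y\cdot a_{y'}\le1/2$. For $y\in Y$, let $u_y=\mathbf G^{-1/2}a_y$. Then $|u_y|\le1$ and $u_y\cdot x=4\varepsilon\,a_y\cdot a_x$. So $h(u_y)=4\varepsilon$, and for $y\ne y'$,

$$J(u_y,u_{y'})\ge4\varepsilon\big(2-|a_y+a_{y'}|\big)\ge4(2-\sqrt3)\,\varepsilon>\varepsilon.$$

Therefore $|Y|\le k$. By maximality, every $x$ in the support has $a_x\cdot a_y>1/2$ for some $y\in Y$. Using (11),

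$$\operatorname{tr}(\mathbf I-\mathbf G^{-1})=\sum_x\lambda_x\le4\sum_{y\in Y}\sum_x\lambda_x(a_x\cdot a_y)^2\le4k.$$

So $\mathbf G$ has at most $8k$ eigenvalues that are at least $2$. Let $V$ be the span of their eigenvectors. Since $\bar x^T\mathbf G^{-1}\bar x\le1$, the component of $\bar x$ orthogonal to $V$ has length at most $\sqrt2$. Thus every point of $X$, and hence of $K$, is within $4\sqrt2\,\varepsilon<6\varepsilon$ of $V$. ☐

*Proof of Theorem 1.* The right inequality is (6). For the left one, choose a finite $X\subseteq K$ whose hull $K'$ is within $\varepsilon/2$ of $K$. Since $K'\subseteq K$, we have $J_{K'}\le J_K+\varepsilon$ on the unit ball. By (5), $K'$ satisfies (7) on the unit ball with $3\varepsilon$ in place of $\varepsilon$.

By Lemma 9, $K'$ lies within $18\varepsilon$ of a subspace $V$ of dimension at most $8k$, which we may take to be nonzero. Let $u_V$ be the projection of a unit vector $u$ on $V$. Depths in $K'$ then satisfy

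$$f_u(x)\le f_{u_V}(x)+36\varepsilon\qquad(x\in K'). \tag{12}$$

Projecting $K'$ on $V$ changes neither depths nor conflicts for vectors in $V$. Apply Theorem 4 to the projection, with $U$ the unit ball of $V$, and lift the resulting points to $K'$. We obtain at most $k$ points. By (3) and (12), their hull is within $O(\varepsilon\ln^2(2k))$ of $K'$, and hence of $K$. ☐

*Proof of Theorem 2.* The first inequality is (6). For the second, take $X$ to be the columns of $\mathbf C$ and project on $V$ as above. Lemma 6 gives a $(4k,R)$-cover of the projected columns with $R=O(\varepsilon\ln(2k))$. The sets $\{f_u\le R\}$ are halfspaces of $V$. By the Haussler–Welzl theorem, $O(k^2\ln(2k))$ projected columns meet all of them. Now use (3) and (12). ☐

Theorem 4 also has an analytic form, whose case $k=1$ is the Hyers–Ulam stability of affine functions.

**Corollary 10.** *Let $\varphi$ be a continuous convex function on a compact convex set $\Omega\subseteq\Re^d$, and let $\varepsilon>0$. Suppose that among any $k+1$ points of $\Omega$ there are two, $p$ and $q$, with*

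$$\varphi(p)+\varphi(q)-2\varphi\big(\tfrac{p+q}2\big)\le\varepsilon.$$

*Then $\varphi$ is uniformly within $O(\varepsilon\ln(2k)\ln(2kd))$ of a maximum of $k$ affine minorants.*

*Proof.* By compactness, finitely many affine minorants have a maximum within $\varepsilon/2$ of $\varphi$. Let $X\subseteq\Re^{d+1}$ be their coefficient vectors, and let $U=\{a(p,1):p\in\Omega,\ 0\le a\le1\}$. For $p,q$ as in the hypothesis, $J((p,1),(q,1))\le2\varepsilon$. By (2), condition (7) holds with $2\varepsilon$. Apply Theorem 4. ☐

### 3.4. Lower Bound Proof

*Proof of Theorem 3(a).* We first build a set that needs many vertices although all its non-negative directions have small conflict. A few distant points then take care of the remaining directions.

Fix $j\ge3$, and put $t=2^j$, $q=t^2$, $N=q^2$ and $\ell=j-2$. Index the coordinates of $\Re^N$ by $\mathbb F_q^2$. Let $\mathcal F$ be the family of graphs of polynomials of degree less than $t$ over $\mathbb F_q$. It has $q^t$ members, each of size $q$, and two members share fewer than $t$ elements. Let $\mathcal F_s$ consist of the unions of at most $2^s$ members, including the empty union. Define

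$$X_0=\Big\{\sum_{s=0}^{\ell-1}\mathbf 1_{S_s}:S_s\in\mathcal F_s\Big\}\subseteq[0,\ell]^N,$$

and let $h_0$ be its support function. This set has two properties.

*(i) For any $p,p'\ge0$, some $x\in X_0$ satisfies both $h_0(p)-p\cdot x\le|p|_1$ and $h_0(p')-p'\cdot x\le|p'|_1$.*

Let $(S_s)$ and $(S'_s)$ be optimal for $p$ and $p'$. Use the empty set at level $0$, and $S_s\cup S'_s$ at level $s+1$ for $s\le\ell-2$. Each of $p$ and $p'$ loses at most the contribution of its top level.

*(ii) For $S\in\mathcal F$, let $p_S=\mathbf 1_S/q$, so that $h_0(p_S)=\ell$. Any $x\in\mathsf{CH}(X_0)$ satisfies $p_S\cdot x\ge\ell/2$ for at most $t$ members $S$.*

Write $x=\mathbb E\sum_s\mathbf 1_{\bigcup\mathcal G_s}$, for random subfamilies $\mathcal G_s\subseteq\mathcal F$ with $|\mathcal G_s|\le2^s\le t/8$. If $S\notin\mathcal G_s$, then $\bigcup\mathcal G_s$ contains at most $t^2/8=q/8$ elements of $S$. Therefore

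$$p_S\cdot x\le\ell/8+\sum_s\Pr[S\in\mathcal G_s].$$

Summed over all $S$, the last term is less than $2^\ell$. So it is at least $3\ell/8$ for at most $\frac83\,2^\ell\le t$ members.

Now let $\Gamma=4\ell^2N^{3/2}$ and $X_1=X_0\cup\{-\Gamma e_1,\dots,-\Gamma e_N\}$. Let $\mathbf C$ have the columns $\mathbf Tx$ for $x\in X_1$, where $\mathbf T=(\mathbf I+\mathbf 1\mathbf 1^T)^{-1/2}$. To a direction $u$ associate $p=\mathbf Tu$. Then

$$u\cdot\mathbf Tx=p\cdot x,\qquad|u|^2=|p|^2+\Big(\sum_ip_i\Big)^2.$$

*Few disjoint caps.* Call a unit vector $u$ *ordinary* if $p\cdot x$ attains its maximum over $X_1$ in $X_0$. In that case $-\Gamma p_i\le h_0(p)\le\ell\sqrt N$ for all $i$. Split $p=p^+-p^-$ into its positive and negative parts. Then $|p^-|_1\le1/(4\ell)$. Since $\sum_ip_i\le1$, also $|p^+|_1\le5/4$.

Given two ordinary directions, apply (i) to their positive parts. For each of the two, the resulting point $x$ satisfies

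$$h_0(p)-p\cdot x\le h_0(p^+)-p^+\cdot x+p^-\cdot x\le\tfrac54+\tfrac14<2.$$

So the caps of depth $2$ in ordinary directions intersect pairwise. Every other cap contains one of the $N$ points $-\Gamma\mathbf Te_i$. Hence $\mathtt{cap}(2,\mathbf C)\le k$, where $k=N+1=t^4+1$.

*Many vertices.* Suppose $W\subseteq\mathsf{CH}(\mathbf C)$ achieves error $\ell/3$. The direction associated with $p_S$ has length at most $\sqrt2$. So for each $S\in\mathcal F$, some $\mathbf Tx\in W$ satisfies $p_S\cdot x\ge\ell-\sqrt2\,\ell/3>\ell/2$.

Write each such $x$ as a convex combination of $X_1$, and replace the points $-\Gamma e_i$ by $0\in X_0$. This moves $x$ into $\mathsf{CH}(X_0)$ and decreases no $p_S\cdot x$. By (ii),

$$|W|\ge q^t/t\ge e^{t+1}\ge\exp(k^{1/4}).$$

Finally, $\ell/3\ge j/9\ge\frac1{30}\ln k$. Scaling $\mathbf C$ by $1/2$ completes the proof. ☐

Properties (i) and (ii), applied to $h_0$ on the probability simplex, also show that the order $\ln d$ in Corollary 10 is optimal for each fixed $k$.

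*Proof of Theorem 3(b).* Put $\tau=4D+2$ and $\Gamma=2D\tau\sqrt k$. In $\Re^k\times\Re^k$ define, for $i,j\in[k]$,

$$F_j=\big(\Gamma(e_j-\tfrac1k\mathbf 1),\,0\big),\qquad a_i=(0,\tau e_i),\qquad Q_{ij}=(1-\tfrac1\tau)a_i+\tfrac1\tau F_j.$$

The columns of $\mathbf C$ are the $F_j$ and the $Q_{ij}$. They lie in the hull of the $F_j$ and the $a_i$. The average of $Q_{i1},\dots,Q_{ik}$ is $(1-\frac1\tau)a_i$, which is at distance $1$ from $a_i$. These $k$ averages, together with the $F_j$, show that $\mathtt{cap}(1,\mathbf C)\le\mathtt{CR}(1,\mathbf C)\le2k$.

Suppose fewer than $k^2/(4D)$ columns are selected. Then for some $i$, the set $S=\{j:Q_{ij}\text{ is selected}\}$ has size less than $k/(4D)$. Put

$$u=\big(-\mathbf 1_S/\sqrt k,\ e_i\big),\qquad b=2D|S|/k\le1/2.$$

Then $|u|\le\sqrt2$. The value $u\cdot Q_{ij}$ equals $\tau-1+b$ for $j\notin S$, and is smaller by $2D$ for $j\in S$. Every other column has value at most $\tau/2=\tau-1-2D$. So an unselected $Q_{ij}$ is at distance at least $2D/\sqrt2>D$ from the hull of the selected columns. ☐

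## 4. Algorithm for finding the points and the hyperplanes

For a matrix with $n$ columns, the uniform distribution on the columns is a $(2n,0)$-cover. With this cover, the construction of Section 3.3 can be carried out efficiently.

**Theorem 11.** *Given a rational $d\times n$ matrix $\mathbf C$ and a rational $\varepsilon>0$, Algorithm 1 finds in polynomial time a number $\hat k$, points $x_1,\dots,x_{\hat k}\in\mathsf{CH}(\mathbf C)$, and vectors $u_1,\dots,u_{\hat k}$ in the unit ball, such that*

$$J(u_i,u_j)>2\varepsilon\quad(i\ne j),\qquad\mathsf{dist}\big(\mathsf{CH}(\mathbf C),\mathsf{CH}(x_1,\dots,x_{\hat k})\big)=O(\varepsilon\ln^2(2n)).$$

*In particular, the vectors prove that $\hat k\le\mathtt{CR}(\varepsilon,\mathbf C)\le\mathtt{ICR}(\varepsilon,\mathbf C)$.*

Let $U$ be the unit ball, and let $L$ be the constant of Lemma 8 for $m=2n$, $R=0$ and threshold $4\varepsilon$. For a column $y$, define the convex set

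$$U_{y,s}=\{v\in U:f_v(y)\le s\}.$$

> **Algorithm 1** Finding points and hyperplanes in equal number.
>
> **Input:** a matrix $\mathbf C$ and a parameter $\varepsilon$. Set $W=\emptyset$.
>
> **while** $W=\emptyset$, or some column is farther than $12L$ from $\mathsf{CH}(W)$, **do**
>
> 1. Find $z\in U$ with $f_z(w)>10L$ for all $w\in W$.
> 2. Compute $u$ from $z$ by the two tilting processes in Lemma 8, with threshold $4\varepsilon$.
> 3. Find $x\in\mathsf{CH}(\mathbf C)$ with $\Phi(x)\le L+2\varepsilon$. Here $\Phi(x)$ is the maximum of $v\cdot(y-x)$ over columns $y$ with $f_u(y)\le2\varepsilon$ and vectors $v\in U_{y,2\varepsilon}$.
> 4. Record $(u,x)$ and add $x$ to $W$.
>
> **Output:** the recorded pairs.

### 4.1. Proof of Theorem 11

For $v\in U_{y,s}$ we have

$$f_v(x)-s\le v\cdot(y-x)\le f_v(x). \tag{13}$$

The middle term is linear in $v$. This turns each search into a convex program.

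*Step 1.* When $W$ is empty, take $z=0$. Otherwise project a far column on $\mathsf{CH}(W)$ and normalize the difference.

*Step 2.* Each tilting process takes $O(\ln(2n))$ steps. At each step we must find a useful vector or confirm Lemma 7(b). In the latter case we may stop, since Lemma 7(a) holds at every stage. For each column $y$ with $f_u(y)\le s$, maximize over $v\in U_{y,s}$ the concave function

$$\Psi_y(v)=\mathbb E_{x\sim\mu_u}\min\big(1,\ v\cdot(y-x)/B\big).$$

By (2) and (13), any feasible $v$ with $\Psi_y(v)\ge1/16$ is useful. Conversely, suppose $v$ violates Lemma 7(b), and let $y$ be a column that minimizes $f_u+f_v$. Then $f_u(y)\le s$, $v\in U_{y,s}$, and

$$\Psi_y(v)>1/8-s/B>1/8-2^{-13}.$$

So it suffices to solve these programs to additive accuracy $1/100$ and compare the values with $3/32$.

*Step 3.* Every $v$ in the definition of $\Phi$ has $J(u,v)\le4\varepsilon$. By Lemma 8 and (13), the minimum of $\Phi$ on $\mathsf{CH}(\mathbf C)$ is at most $L$. The function $\Phi$ is convex. Its value and a subgradient are obtained from at most $n$ linear optimizations over the sets $U_{y,2\varepsilon}$.

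Each set $U_{y,s}$ has an explicit separation oracle and contains a ball about $0$ of radius $\min(1,s/\operatorname{diam}\mathbf C)$. Points of $\mathsf{CH}(\mathbf C)$ are represented by their convex weights. The ellipsoid method therefore solves all these programs to the stated accuracy in polynomial time (Grötschel, Lovász & Schrijver, 1988). Each of the three steps has slack, so a fixed polynomial number of bits of precision suffices.

*Correctness.* Let $(u,x)$ be a recorded pair, and let $v\in U$ satisfy $J(u,v)\le2\varepsilon$. A column $y$ minimizing $f_u+f_v$ has $f_u(y)\le2\varepsilon$ and $v\in U_{y,2\varepsilon}$. By (13),

$$f_v(x)\le\Phi(x)+2\varepsilon\le L+4\varepsilon\le2L.$$

If such a $v$ were recorded later, its starting vector $z$ would satisfy $f_z(x)\le4f_v(x)+L\le9L$. This contradicts Step 1. So all recorded conflicts exceed $2\varepsilon$.

Vectors with positive conflict have no common maximizing column, so there are at most $n$ iterations. On termination the error is at most $12L=O(\varepsilon\ln^2(2n))$. ☐

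### 4.2. Finding the number of vertices of LkP without separation

Without separation, $k$ itself is not identifiable, since a vertex can be split into several nearby ones. As with other measures of mixture complexity (Donoho, 1988), the data can only justify lower bounds. Theorem 1 shows that the lower bound obtained from hyperplanes is the right one, up to a polylogarithmic change in the noise level.

**Theorem 12.** *Let $\mathbf A$ be generated from an* LkP *with $k$ vertices. Suppose each vertex is within $\beta$ of the average of some $\delta n$ columns of $\mathbf P$. Let $r>0$ satisfy $r\ge\beta+\sigma/\sqrt\delta$, and put $\kappa=\mathtt{cap}(4r,\widetilde{\mathbf A})$. Then:*

1. *$\kappa\le k$, and this is proved by $\kappa$ directions that can be checked against $\mathbf A$ by sorting.*
2. *$\mathsf{CH}(\mathbf M)$ is within $O(r\ln^2(2\kappa))$ of a polytope with at most $\kappa$ vertices.*
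3. *If each vertex is farther than $12r$ from the hull of the others, then $\kappa=k$.*
4. *Given rational $\mathbf A$, $\delta$ and $r$, one can find in polynomial time a number $\hat k\le\kappa$, directions proving that $\hat k\le k$, and $\hat k$ points whose hull is within $O(r\ln^2(2n))$ of $\mathsf{CH}(\mathbf M)$.*

The hypothesis of part 3 holds under the assumptions of Theorem 1 of Bhattacharyya, Kannan & Kumar (2021), where the separation is $7\rho$ and one can take $r=\rho/30+\rho/36$. So $\kappa$ agrees with their characterization of $k$ and extends it to polytopes that are not separated.

*Proof.* Let $K=\mathsf{CH}(\mathbf M)$ and $H=\mathsf{CH}(\widetilde{\mathbf A})$. For any $d\times n$ matrix $\mathbf Q$ and $|S|=\delta n$, applying $\mathbf A-\mathbf Q$ to $\mathbf 1_S/|S|$ gives the subset smoothing inequality

$$|A_{\cdot,S}-Q_{\cdot,S}|\le\|\mathbf A-\mathbf Q\|/\sqrt{\delta n}. \tag{14}$$

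With $\mathbf Q=\mathbf P$, this shows that $\mathsf{dist}(H,K)\le r$.

*Part 1.* By (5), the directions of $\kappa$ disjoint caps of depth $4r$ have pairwise $J_H>4r$. By (4), they have pairwise $J_K>0$. So they are maximized at distinct vertices of $K$. The inequalities $J_H>4r$ can be checked by sorting, because $h_H(u)$ is the mean of the $\delta n$ largest values of $u\cdot A_{\cdot,j}$.

*Part 2.* Apply Theorem 1 to $H$.

*Part 3.* For each vertex, take a unit vector that separates it from the others with margin greater than $12r$. These vectors have pairwise $J_K>12r$, and hence $J_H>8r$. By (5), $\kappa\ge k$.

*Part 4.* We have $H=\{\mathbf Aw:0\le w_j\le1/(\delta n),\ \sum_jw_j=1\}$. So the conditions

$$\|\mathbf A-\mathbf Q\|\le r\sqrt{\delta n},\qquad\text{every column of }\mathbf Q\text{ is within }r\text{ of }H$$

form a convex program of polynomial size, and $\mathbf Q=\mathbf P$ is feasible. Find a matrix $\mathbf Q$ that satisfies them with $2r$ in place of $r$. By (14), $\mathsf{dist}(\mathsf{CH}(\mathbf Q),H)\le2r$.

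Run Algorithm 1 on $\mathbf Q$ with $\varepsilon=8r$. The recorded conflicts exceed $16r$ for $\mathsf{CH}(\mathbf Q)$, so by (4) they exceed $8r$ for $H$. Hence $\hat k\le\kappa$ by (5), and the directions are checked as in part 1. The hull of the recorded points is within $3r+O(r\ln^2(2n))$ of $K$. ☐

## 5. Conclusions

The number of vertices needed to describe a convex set is governed by pairwise comparisons of hyperplanes. For every $k$ and $\varepsilon$, either there are $k+1$ disjoint caps of depth $\varepsilon$, or $k$ points achieve error $O(\varepsilon\log^2 2k)$. For latent polytopes, this gives a vertex count with a checkable proof even when the vertices are not separated. The optimal loss in Theorem 1 lies between $\log k$ and $\log^2k$, and we have not determined it.
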